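# A Short Convergence Proof for Problem-Parameter-Free Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stepsizes in federated learning (FL) usually depend on constants that no participant knows. Yan et al. (2025a) removed this dependence with PAdaMFed and proved a convergence rate of $(SKT)^{-1/4}$ under arbitrary data heterogeneity. Their analysis uses five lemmas, two error recursions, and an estimate of correlations between rounds. We give a self-contained proof with two short lemmas and one recursion. It compares each local direction directly with the true gradient, bounds each control variate through its age, and separates bias from noise before taking second moments. The resulting bound has explicit constants and a smaller remainder than the one suppressed in the original proof. The same lemmas also handle the variance-reduced method, for which we correct the dependence on the number of local steps under partial participation.

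## 1 Introduction

Federated learning trains a shared model on data that stay with the clients (McMahan et al., 2017). Control variates (Karimireddy et al., 2020) and momentum (Cheng et al., 2024) allow such training to converge however much the clients differ. The usual guarantees, however, require stepsizes chosen from the smoothness constant, the noise level, or the initial gap.

PAdaMFed (Yan et al., 2025a) avoids this requirement by normalizing every local step. Its stepsizes depend only on the number of sampled clients $S$, local steps $K$, and rounds $T$. The centralized counterpart, normalized SGD with momentum, has a brief analysis (Cutkosky & Mehta, 2020). The federated analysis is much longer, because it also tracks disagreement among local directions, a recursion for the control variates, and correlations among biased gradient estimates. We show that all three can be dispensed with.

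### 1.1 Main Contributions

1. **A short proof of the main theorem.** We prove Theorem 1 of Yan et al. (2025a) for the same algorithm, assumptions, and stepsizes, including partial participation. Appendix B contains the entire proof and imports no lemma from earlier work.
2. **Explicit constants.** We specify what the $\mathcal O$-notation hides for every $T\ge1$. Two examples show that its constant cannot be absolute for all $N,S,K,T$.
3. **Variance reduction.** The same two lemmas give the companion $T^{-1/3}$ rate. Under partial participation one term acquires a factor $\sqrt K$, which we prove is necessary.

## 2 Problem Setup

There are $N$ clients, and the objective is

$$
f(\theta)=\frac1N\sum_{i=1}^N f_i(\theta),\qquad f_i(\theta)=\mathbb E_{\xi_i\sim\mathcal D_i}F(\theta;\xi_i),\qquad \theta\in\mathbb R^d .
$$

The initial point $\theta^0$ is fixed, and $\Delta:=f(\theta^0)-\inf f<\infty$. We keep the numbering of the original assumptions.

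**Assumption 1** (Sample-wise smoothness). Every map $\nabla F(\cdot\,;\xi_i)$ is $L$-Lipschitz.

**Assumption 2** (Standard smoothness). Every map $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3** (Stochastic gradient). For all $i$ and $\theta$, the vector $\nabla F(\theta;\xi_i)-\nabla f_i(\theta)$ has mean zero and expected squared norm at most $\sigma^2$.

Assumption 1 is stronger than Assumption 2 and is used only for variance reduction. The quantity to be bounded is

$$
G_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\| .
$$

## 3 Algorithm Description

### 3.1 PAdaMFed

Round $t$ uses a uniformly random set $\mathcal S_t$ of $S$ clients. These sets and the samples $\xi_i^{t,k}\sim\mathcal D_i$ are mutually independent. We write

$$
\operatorname{avg}_t X:=\frac1{SK}\sum_{i\in\mathcal S_t}\sum_{k=0}^{K-1}X_i^{t,k}
$$

and set $0/\|0\|:=0$. The method starts from $c_i^{-1}=\frac1K\sum_k\nabla F(\theta^0;\xi_i^{-1,k})$ and $g^{-1}=c^{-1}=\frac1N\sum_i c_i^{-1}$.

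Each client $i\in\mathcal S_t$ sets $\theta_i^{t,0}=\theta^t$ and computes, for $0\le k<K$,

$$
g_i^{t,k}=\beta\big(\nabla F(\theta_i^{t,k};\xi_i^{t,k})-c_i^{t-1}+c^{t-1}\big)+(1-\beta)g^{t-1}. \tag{1}
$$

It updates its model after each step, and its control variate at the end of the round:

$$
\theta_i^{t,k+1}=\theta_i^{t,k}-\eta\frac{g_i^{t,k}}{\|g_i^{t,k}\|},\qquad c_i^t=\frac1K\sum_k\nabla F(\theta_i^{t,k};\xi_i^{t,k}). \tag{2}
$$

The other clients keep $c_i^t=c_i^{t-1}$. The server sets

$$
\theta^{t+1}=\theta^t-\gamma\operatorname{avg}_t\frac{g}{\|g\|},\qquad c^t=\frac1N\sum_i c_i^t,\qquad g^t=\operatorname{avg}_t g . \tag{3}
$$

These are Steps 13–16 of the original Algorithm 1 after substituting (1) and (2).

### 3.2 PAdaMFed with Variance Reduction

PAdaMFed-VR keeps (2) and (3), sets $\theta^{-1}=\theta^0$, and adds to the right side of (1) the term

$$
(1-\beta)\big(\nabla F(\theta_i^{t,k};\xi_i^{t,k})-\nabla F(\theta^{t-1};\xi_i^{t,k})\big). \tag{4}
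$$

This is the method analyzed in Appendix B of Yan et al. (2025a). Step 16 of their printed Algorithm 2 omits (4) from the server momentum. We follow their analysis, which uses $g^t=\operatorname{avg}_t g$.

## 4 Theoretical Results and Comparisons with Prior Work

### 4.1 Theoretical Results

Stale control variates contribute the remainder

$$
R:=\frac{3N}{S}\,\gamma L\Big(\sqrt{\beta/S}+\beta\Big).
$$

With the stepsizes of either theorem below and $\beta\le1$, we have $R\le 6(N/S)L\sqrt{SK}/T$.

**Theorem 1.** *Under Assumptions 2 and 3, run PAdaMFed with $\eta=\frac1{K\sqrt T}$, $\gamma=\frac{(SK)^{1/4}}{T^{3/4}}$, and $\beta=\sqrt{SK/T}$. If $T\ge SK$, then*

$$
G_T\le\frac{\Delta+3L+6\sigma}{(SKT)^{1/4}}+\frac{4\sqrt{SK}\,\sigma+6L}{\sqrt T}+R. \tag{5}
$$

*Moreover, for every $T\ge1$,*

$$
G_T\le C\left(\frac{\Delta+L+\sigma}{(SKT)^{1/4}}+\frac{\sqrt{SK}\,\sigma+L}{\sqrt T}\right). \tag{6}
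$$

*One may take $C=9$ if $T\ge SK(N/S)^{4/3}$, $C=9N/S$ if $T\ge SK$, and $C=2SK$ if $T<SK$.*

**Theorem 2.** *Under Assumptions 1 and 3, run PAdaMFed-VR with $\eta=\frac1{KT}$ and $\gamma=\beta=\frac{(SK)^{1/3}}{T^{2/3}}$. Put $\chi=0$ if $S=N$ and $\chi=1$ otherwise. If $T\ge\sqrt{SK}$, then*

$$
G_T\le\frac{\Delta+(4+2\chi\sqrt K)L+6\sigma}{(SKT)^{1/3}}+\frac{(9L+4\sigma)(SK)^{1/3}}{T^{2/3}}+R. \tag{7}
$$

**Remark 1.** Inequality (6) is the original Theorem 1 without its redundant term $\sqrt{L\sigma}$. Neither $R$ nor the case distinction weakens the original result. Its proof uses $\beta\le1$, that is, $T\ge SK$, just before its equation (A12). Its Lemmas 3 and 4 contribute at least

$$
\frac NS\gamma L\Big(8\sqrt{\beta/S}+4\beta\Big)\ge R,
$$

which is discarded as a lower-order term in (A3) and (A4). Examples 1 and 2 show that the dependence on $N/S$ and $SK$ cannot be removed at short horizons.

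**Remark 2.** Theorem 2 recovers the original variance-reduced rate under full participation, and also under partial participation when the constant may depend on $K$. Example 3 shows that in the latter case it must depend on $K$. The discrepancy comes from the display preceding the original (A18). It divides the client-sampling variance by $K$, although all $K$ steps use the same clients.

### 4.2 Proof Sketch

For any vectors $a$ and $g$,

$$
\Big\langle a,\frac g{\|g\|}\Big\rangle\ \ge\ \|g\|-\|g-a\|\ \ge\ \|a\|-2\|g-a\|. \tag{8}
$$

We apply (8) to each local direction *before* averaging. The only error left to control is then $g_i^{t,k}-\nabla f(\theta^t)$.

This error equals $1-\beta$ times the previous momentum error, plus a bounded term, plus a term whose average over the round has conditional mean zero. After unrolling, the bounded terms form a geometric series and the centered terms are orthogonal.

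The control variates enter only the centered term. Each was computed about $N/S$ rounds ago, and the model moves at most $\gamma$ per round, so the triangle inequality bounds its error.

### 4.3 Comparisons with Prior Work

**Comparison with the original proof.** We know of no proof of Theorem 1 other than that of Yan et al. (2025a). Table 1 lists what has been removed.

*Table 1: The two proofs. Labels in the middle column refer to the original paper.*

| Task | Yan et al. (2025a) | This paper |
|---|---|---|
| Descent | Comparison with $g^t/\Vert g^t\Vert$, (A1) | Inequality (8) for each direction |
| Disagreement among local directions | Lemma 4 | Not needed |
| Control variates | Recursion using Young's inequality, Lemma 5 | Triangle inequality at the last visit |
| Correlations between rounds | (A8), (A9) | Zero by construction |
| Variance within a round | Lemma 2, $\Lambda_t$, (A10), (A11) | Two elementary variance bounds |
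| First round | Separate estimates of $\mathcal E^0$ and $\phi_i^0$ | Initialization counted as round $-1$ |

The new proof also avoids a gap in (A9). There, one factor of an inner product is averaged over an earlier client set, although the other factor depends on that set.

**Comparison with later analyses.** AdaMasFL (Yan et al., 2025b), FedMuon (Takezawa et al., 2025), and NBCLT (Pan et al., 2026) also bound the length of local steps. They use different updates, so their guarantees do not imply Theorem 1. NBCLT attains a better communication exponent, while its leading smoothness term carries a factor $N/S$.

## 5 Analytical Examples

These examples show that the qualifications in Section 4.1 come from the algorithms themselves. They play no part in the proofs of the theorems. All use $d=1$, $L=1$, and exact gradients.

**Example 1 (The remainder cannot be deleted).** Let $S=1$ and $K=T$, so that $\beta=1$ and $\gamma=\eta K=T^{-1/2}$. Let $N>T^{3/2}$ be a multiple of four, and let $\theta^0=0$. Give a quarter of the clients the loss $\theta^2/2-\theta$ and the rest the loss $-\theta$. Then $f'(\theta)=\theta/4-1$ and $\Delta=2$.

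All visited points lie in $[-\sqrt T,\sqrt T]$, and at most $T$ control variates ever change. Hence $c^t\le-1+T^{3/2}/N<0$ throughout. A client with linear loss has $g_i^{t,k}=c^{t-1}$, so sampling it increases $\theta^t$ by $\gamma$. Any other client decreases $\theta^t$ by at most $\gamma$. Thus $\mathbb E\theta^t\ge\gamma t/2$, and

$$
G_T\ge\frac{T-1}{16\sqrt T}-1,
$$

whereas the bracket in (6) equals $4/\sqrt T$.

**Example 2 (Very short horizons).** Let $N=S=T=1$ and $f(\theta)=\theta^2/2$. Then $G_1=|\theta^0|$ is arbitrary, while the bracket in (6) tends to $1$ as $K\to\infty$.

**Example 3 (The factor $\sqrt K$ is necessary).** Let $N=2$, $S=1$, $f_1(\theta)=\theta^2/2$, and $f_2=0$. There are $\theta^0\in[0,1]$ and an absolute constant $c_0>0$ such that, for each $K$ and all sufficiently large $T$, PAdaMFed-VR with the stepsizes of Theorem 2 satisfies

$$
G_T\ge(c_0\sqrt K-1)(KT)^{-1/3}.
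$$

The proof is in Appendix C.2.

## 6 Conclusions

The convergence of PAdaMFed follows from the centralized argument for normalized momentum, applied to individual local directions, together with one bound on the age of a control variate. This gives the original main theorem with explicit constants. It also identifies the cost of client sampling in the variance-reduced method.

## A Related Works

**Normalization and momentum.** Inequality (8) is a standard sharpening of the descent estimate of Cutkosky & Mehta (2020). Unrolling the momentum error into bounded drift and orthogonal noise is also their argument, and Lemma 2 adapts it to an average of normalized directions. Li et al. (2024) used normalization to control consensus error in decentralized optimization, with the same scaling of $\beta$ and $\gamma$. The correction (4) comes from STORM (Cutkosky & Orabona, 2019).

**Stored gradients.** The control variates descend from SAGA (Defazio et al., 2014) and SCAFFOLD, and direction (1) is that of SCAFFOLD-M (Cheng et al., 2024). Bounding the error of a stored gradient through its age is familiar from incremental aggregated methods (Gürbüzbalaban et al., 2017) and from FL with unavailable devices (Gu et al., 2021). Our contribution is to combine these tools in an order that makes the additional estimates in Table 1 unnecessary.

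## B Theoretical Analysis of PAdaMFed

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and let $\mathcal F_t$ be the history before round $t$. We count initialization as round $-1$, in which all clients participate and $\theta_i^{-1,k}=\theta^{-1}=\theta^0$.

Normalization gives $\|\theta^{t+1}-\theta^t\|\le\gamma$ and $\|\theta_i^{t,k}-\theta^t\|\le\eta K$. Therefore

$$
\nabla F(\theta_i^{t,k};\xi_i^{t,k})=\nabla f_i(\theta^t)+b_i^{t,k}+\zeta_i^{t,k},\qquad\|b_i^{t,k}\|\le\eta KL, \tag{9}
$$

where $b_i^{t,k}:=\nabla f_i(\theta_i^{t,k})-\nabla f_i(\theta^t)$ and $\zeta_i^{t,k}$ is the gradient noise. We use two elementary variance bounds.

*Data sampling.* Conditionally on all client sets, the noises $\zeta_i^{t,k}$, listed in order of computation, are martingale differences with second moments at most $\sigma^2$. An average of $n$ of them, with indices determined by the client sets, thus has $L^2$ norm at most $\sigma/\sqrt n$.

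*Client sampling.* Let $h_1,\dots,h_N$ be $\mathcal F_t$-measurable with $\|h_i\|_{L^2}\le H$, and put $u_i=h_i-\frac1N\sum_jh_j$. Then

$$
\mathbb E[\operatorname{avg}_t u\mid\mathcal F_t]=0,\qquad\mathbb E\operatorname{avg}_t\|u\|\le H,\qquad\|\operatorname{avg}_t u\|_{L^2}\le H/\sqrt S. \tag{10}
$$

The first two claims follow from $\sum_i u_i=0$ and $\sum_i\|u_i\|^2\le\sum_i\|h_i\|^2$. For the third, all pairs of distinct clients are sampled with the same probability, and $\sum_{i\ne j}\langle u_i,u_j\rangle=-\sum_i\|u_i\|^2\le0$. Hence $\mathbb E\|\sum_{i\in\mathcal S_t}u_i\|^2\le\frac SN\sum_i\mathbb E\|u_i\|^2\le SH^2$.

**Lemma 1.** *For all $i$ and $t\ge0$, the error $h_i^t:=\nabla f_i(\theta^t)-c_i^{t-1}$ satisfies*

$$
\|h_i^t\|_{L^2}\le H:=\frac{\sqrt2N}{S}\gamma L+\eta KL+\frac\sigma{\sqrt K}.
$$

*Proof.* Let $\tau\in\{-1,\dots,t-1\}$ be the last round before $t$ in which client $i$ participated. By (9),

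$$
h_i^t=\big(\nabla f_i(\theta^t)-\nabla f_i(\theta^\tau)\big)-\frac1K\sum_kb_i^{\tau,k}-\frac1K\sum_k\zeta_i^{\tau,k}.
$$

The first term has norm at most $\gamma L(t-\tau)$. The age $t-\tau$ is a geometric variable with success probability $S/N$, capped at $t+1$, so $\mathbb E(t-\tau)^2\le2(N/S)^2$. The second term has norm at most $\eta KL$. The third has $L^2$ norm at most $\sigma/\sqrt K$, because $\tau$ depends only on the client sets. $\square$

**Lemma 2.** *Let $0<\beta\le1$ and $e^t:=g^t-\nabla f(\theta^t)$. Suppose that in every round $t\ge0$,*

$$
g_i^{t,k}-\nabla f(\theta^t)=(1-\beta)e^{t-1}+p_i^{t,k}+z_i^{t,k}, \tag{11}
$$

*where $p_i^{t,k}$ and $z_i^{t,k}$ are $\mathcal F_{t+1}$-measurable and, for constants $P,V,Z$,*

$$
\|p_i^{t,k}\|\le P,\quad\mathbb E[\operatorname{avg}_t z\mid\mathcal F_t]=0,\quad\|\operatorname{avg}_t z\|_{L^2}\le V,\quad\mathbb E\operatorname{avg}_t\|z\|\le Z.
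$$

*Then*

$$
G_T\le\frac\Delta{\gamma T}+\frac{\gamma L}2+2\left(\frac\sigma{\beta T}+\frac P\beta+\frac V{\sqrt\beta}+Z\right).
$$

*Proof.* Averaging (11) gives $e^t=(1-\beta)e^{t-1}+\operatorname{avg}_t p+\operatorname{avg}_t z$. Unroll this recursion inside (11). The $p$-terms have total weight at most $\sum_{j\ge0}(1-\beta)^j=1/\beta$, so

$$
\|g_i^{t,k}-\nabla f(\theta^t)\|\le(1-\beta)^{t+1}\|e^{-1}\|+\frac P\beta+\Big\|\sum_{s=0}^{t-1}(1-\beta)^{t-s}\operatorname{avg}_s z\Big\|+\|z_i^{t,k}\|.
$$

Here $e^{-1}$ is an average of noises, so $\mathbb E\|e^{-1}\|\le\sigma$. The terms of the sum over $s$ are orthogonal in $L^2$, so its second moment is at most $V^2/\beta$. Thus

$$
\mathbb E\operatorname{avg}_t\|g-\nabla f(\theta^t)\|\le(1-\beta)^{t+1}\sigma+\frac P\beta+\frac V{\sqrt\beta}+Z.
$$

On the other hand, smoothness, (3), and (8) with $a=\nabla f(\theta^t)$ give

$$
f(\theta^{t+1})\le f(\theta^t)-\gamma\|\nabla f(\theta^t)\|+2\gamma\operatorname{avg}_t\|g-\nabla f(\theta^t)\|+\frac{\gamma^2L}2 .
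$$

Take expectations, sum over $t<T$, and divide by $\gamma T$. $\square$

**Proof of Theorem 1.** First let $T\ge SK$, so that $\beta\le1$. Put $u_i^t=h_i^t-\frac1N\sum_jh_j^t$. Since $c^{t-1}$ is the mean of the $c_j^{t-1}$,

$$
\nabla f_i(\theta^t)-c_i^{t-1}+c^{t-1}=\nabla f(\theta^t)+u_i^t.
$$

Substituting this and (9) into (1) yields (11) with

$$
p_i^{t,k}=(1-\beta)\big(\nabla f(\theta^{t-1})-\nabla f(\theta^t)\big)+\beta b_i^{t,k},\qquad z_i^{t,k}=\beta\big(\zeta_i^{t,k}+u_i^t\big). \tag{12}
$$

By Lemma 1 and the two variance bounds, Lemma 2 applies with

$$
P=\gamma L+\beta\eta KL,\qquad V=\beta\Big(\frac\sigma{\sqrt{SK}}+\frac H{\sqrt S}\Big),\qquad Z=\beta(\sigma+H).
$$

Inserting $H$, and using $\sqrt{\beta/S}+\beta\le2$ and $2\sqrt2\le3$, we get

$$
2\Big(\frac V{\sqrt\beta}+Z\Big)\le4\sigma\sqrt{\frac\beta{SK}}+4\beta\sigma+4\eta KL+R. \tag{13}
$$

Consequently,

$$
G_T\le\frac\Delta{\gamma T}+\frac{3\gamma L}\beta+\frac{2\sigma}{\beta T}+4\sigma\sqrt{\frac\beta{SK}}+4\beta\sigma+6\eta KL+R .
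$$

Let $\varepsilon=(SKT)^{-1/4}\le1$. The stepsizes satisfy

$$
\frac1{\gamma T}=\frac\gamma\beta=\sqrt{\frac\beta{SK}}=\varepsilon,\qquad\frac1{\beta T}=\varepsilon^2,\qquad\eta K=\frac1{\sqrt T},
$$

which proves (5). Also $R\le6(N/S)(SK/T)^{3/4}L\varepsilon$, which gives (6) with the first two values of $C$.

Finally, let $T<SK$, so that $\varepsilon^{-2}<SK$. Smoothness gives $\|\nabla f(\theta^0)\|\le\sqrt{2L\Delta}$, and the model moves at most $\gamma T=1/\varepsilon$ in total. Hence

$$
G_T\le\sqrt{2L\Delta}+L/\varepsilon\le2(\Delta+L)/\varepsilon\le2SK(\Delta+L)\varepsilon .\qquad\square
$$

## C Theoretical Analysis of PAdaMFed with Variance Reduction

### C.1 Proof of Theorem 2

Lemmas 1 and 2 do not use formula (1), so both remain available. Define

$$
\begin{aligned}
w_i^{t,k}&=\nabla F(\theta_i^{t,k};\xi_i^{t,k})-\nabla F(\theta^t;\xi_i^{t,k}),\\
y_i^{t,k}&=\nabla F(\theta^t;\xi_i^{t,k})-\nabla F(\theta^{t-1};\xi_i^{t,k})-\big(\nabla f(\theta^t)-\nabla f(\theta^{t-1})\big).
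\end{aligned}
$$

Adding (4) to the decomposition (12) gives (11) with

$$
p_i^{t,k}=(1-\beta)w_i^{t,k}+\beta b_i^{t,k},\qquad z_i^{t,k}=\beta(\zeta_i^{t,k}+u_i^t)+(1-\beta)y_i^{t,k}. \tag{14}
$$

By Assumption 1, $\|p_i^{t,k}\|\le\eta KL$ and $\|y_i^{t,k}\|\le2\gamma L$.

Put $D_i=\nabla f_i(\theta^t)-\nabla f_i(\theta^{t-1})$, and split $y_i^{t,k}$ into $D_i-\frac1N\sum_jD_j$ and the rest. By (10), the average of the first part is conditionally centered and has $L^2$ norm at most $\gamma L/\sqrt S$. It vanishes if $S=N$. Given $\mathcal F_t$ and $\mathcal S_t$, the remaining parts are independent and centered, with second moments at most $\gamma^2L^2$. Thus

$$
\mathbb E[\operatorname{avg}_t y\mid\mathcal F_t]=0,\qquad\|\operatorname{avg}_t y\|_{L^2}\le\frac{\gamma L(1+\chi\sqrt K)}{\sqrt{SK}}.
$$

Lemma 2 therefore applies with $P=\eta KL$, with the earlier $V$ increased by this last bound, and with the earlier $Z$ increased by $2\gamma L$. Using (13),

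$$
G_T\le\frac\Delta{\gamma T}+\frac{9\gamma L}2+\frac{2\sigma}{\beta T}+\frac{2\eta KL}\beta+\frac{2\gamma L(1+\chi\sqrt K)}{\sqrt{\beta SK}}+4\sigma\sqrt{\frac\beta{SK}}+4\beta\sigma+4\eta KL+R.
$$

Now $\gamma=\beta$ and $\eta K=1/T\le\beta$, while $1/(\beta T)=\sqrt{\beta/(SK)}=(SKT)^{-1/3}$. Substitution gives (7). $\square$

### C.2 Proof of Example 3

Fix $K$, take $T$ large, and put $\varepsilon=(KT)^{-1/3}$. Then $\beta=\gamma=K\varepsilon^2\le\frac12$ and $\gamma T=1/\varepsilon$. Here $y_i^{t,k}$ equals $y^t=\pm\frac12(\theta^t-\theta^{t-1})$, with a fair sign determined by the client sampled in round $t$. Unrolling (11) with (14) gives

$$
g_i^{t,k}=\tfrac12\theta^t+M_t+r_i^{t,k},\qquad M_t=(1-\beta)(M_{t-1}+y^t),\quad M_{-1}=0,
$$

where $r$ collects the $p$- and $u$-terms. As in Lemma 2, $\mathbb E\operatorname{avg}_t|r|\le\varepsilon+2H\le2\varepsilon$ for large $T$.

*Choice of $\theta^0$.* The quantities $\theta^t-\theta^0$, $M_t$, and $r_i^{t,k}$ are determined by the client sets and the signs of earlier directions. They therefore range over finite sets that do not depend on $\theta^0$. Excluding countably many values of $\theta^0$ ensures that no direction vanishes for any $K,T$.

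*The term $M_t$ is large.* When client 2 is sampled, its $K$ directions coincide, so the server moves by exactly $\gamma$. Hence $\mathbb E(y^t)^2\ge\gamma^2/8$ for $t\ge1$. By orthogonality, for $t\ge1/\beta$,

$$
\mathbb EM_t^2\ge\frac{\gamma^2}8\sum_{j=1}^t(1-\beta)^{2j}\ge\frac\gamma{256}.
$$

Since $|y^t|\le\gamma/2$, we have $|M_t|\le\frac12$. The Azuma–Hoeffding inequality also gives $\Pr(|M_t|>x)\le2e^{-2x^2/\gamma}$, so $\mathbb EM_t^4\le\gamma^2$. By Hölder's inequality, for $t\ge1/\beta$,

$$
\mathbb E|M_t|\ge(\mathbb EM_t^2)^{3/2}(\mathbb EM_t^4)^{-1/2}\ge2^{-12}\sqrt\gamma .
$$

*A large $M_t$ forces a large gradient.* Inequality (8) with $a=M_t$ gives

$$
M_t(\theta^t-\theta^{t+1})\ge\gamma\big(|M_t|-|\theta^t|-2\operatorname{avg}_t|r|\big).
$$

Set $Q_t=\mathbb E[M_{t-1}\theta^t]$, so that $Q_0=0$ and $|Q_t|\le\frac12\mathbb E|\theta^t|$. The left side has expectation $(1-\beta)Q_t-Q_{t+1}$. Therefore

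$$
\gamma\,\mathbb E|M_t|\le Q_t-Q_{t+1}+\tfrac32\gamma\,\mathbb E|\theta^t|+4\gamma\varepsilon .
$$

Because $\sum_{t<T}\mathbb E|\theta^t|=2TG_T$, some integer $n\in[T/2,T)$ has $\mathbb E|\theta^n|\le6G_T$. Sum over $t<n$ and divide by $\gamma T$. Since $1/\beta=o(T)$, at least $T/4$ of these indices satisfy $t\ge1/\beta$, and so

$$
2^{-14}\sqrt\gamma\le3\varepsilon G_T+3G_T+4\varepsilon\le6G_T+4\varepsilon.
$$

As $\sqrt\gamma=\sqrt K\,\varepsilon$, the claim holds with $c_0=2^{-17}$. $\square$
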